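# Ranking Categorical Attributes on Graphs: Exact Criteria for Detection and Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is a rare keyword a better marker of a community than a common one? How much is lost when a sensor reading is reduced to one bit? When does a guarantee proved in Gaussian noise hold for binary data? Each question compares two noise models on a problem whose minimax threshold is usually unknown for both. We show that the comparison can nevertheless be made exactly. Let an attribute have law $Q$ on a hidden node set and law $P$ elsewhere, and call $\phi(t)=\mathrm{KL}((1-t)P+tQ\,\|\,P)$ its profile. Up to an arbitrarily small loss of signal, one attribute detects whatever another detects, on every graph and for every class of candidate sets, if and only if its profile is everywhere at least as high. The same holds for localizing a set of given size, with the profile replaced by the gap between the profile and its chord. For a binary attribute, each criterion reduces to two numbers. As applications, we find the strongest Gaussian model that a binary attribute can always replace, and the exact worst-case price of thresholding.

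## I. Introduction

Many data sets attach an attribute to each node of a graph, such as keywords to authors or readings to sensors. A basic task is to decide whether the attribute behaves unusually on some node set with a small cut, and then to find that set. Most of the theory assumes Gaussian noise [2]–[6].

Chen, Yang, Zong, Singh and Kovačević [1] took up categorical attributes. They argued that binary data need their own theory because thresholding loses information, and gave sufficient conditions for detection in Bernoulli noise. They also used their statistics to rank thousands of keywords by their usefulness for finding communities. One question underlies both the theory and the application: *when is one attribute better than another at revealing a hidden set?*

Computing both minimax thresholds is rarely an option, since sharp thresholds are known only for special classes of sets. A single score does not suffice either. Among many disjoint candidates, detection is governed by the Kullback–Leibler divergence. For a large set scattered over the graph, it is governed by the $\chi^2$ divergence. Other classes could, in principle, bring in ever more features of the noise.

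We show that one convex function of one variable accounts for all classes. Its height ranks attributes for detection, and its distance below its chord ranks them for localization. Our results concern the statistical limits for known attribute laws. We do not claim that the procedures run in polynomial time.

**Contributions.** This paper provides:

- A *necessary and sufficient condition for ranking attributes for detection*, valid at every signal strength, with error bounds that do not involve the graph or the class (Theorem 1);
- A *necessary and sufficient condition for localization*, which gives a different ranking (Theorem 2);
- *Closed forms for binary attributes* (Theorem 3); and
- The *price of thresholding* Gaussian readings, which in amplitude is $\sqrt{\pi/2}$ for weak signals, and $\sqrt2$ (detection) or $2$ (localization) for strong ones.

**Paper outline.** Section II defines the two rankings and Section III discusses earlier work. Section IV states the results, Section V applies them and Section VI concludes. All proofs are in the Appendix.

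## II. Problem Formulation

Let $G$ be a weighted, undirected graph with $N$ nodes. For a node set $C$, let $\mathrm{TV}_1(\mathbf 1_C)$ be the total weight of the edges leaving $C$. A *class* $\mathcal C$ is any nonempty family of nonempty node sets. The main examples are the *cut classes*
$$\mathcal C(G,k,\rho)=\{C:\ |C|=k,\ \mathrm{TV}_1(\mathbf 1_C)\le\rho\}.$$
Our positive results hold for general classes, and our negative results use only cut classes.

**Attribute models.** A *model* is a pair $W=(P,Q)$ of distinct probability laws with $\chi^2(Q\|P)$ and $\chi^2(P\|Q)$ finite. We write $L=dQ/dP$. The binary model $\mathsf B(\epsilon,\mu)$ has $P=\mathrm{Bernoulli}(\epsilon)$ and $Q=\mathrm{Bernoulli}(\mu)$, with $0<\epsilon<\mu<1$. The Gaussian model $\mathsf G(a)$ has $P=\mathcal N(0,1)$ and $Q=\mathcal N(a,1)$. Attributes with many categories, counts, and vectors of correlated attributes at a node are covered as well.

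Under $\mathbb P^W_C$, the observations $y_1,\dots,y_N$ are independent, with law $Q$ on $C$ and law $P$ elsewhere. For a prior $\pi$ on node sets, $\mathbb P^W_\pi=\sum_C\pi(C)\mathbb P^W_C$. We test
$$H_0:\ \mathbf y\sim\mathbb P^W_\emptyset\qquad\text{against}\qquad H_1:\ \mathbf y\sim\mathbb P^W_C\ \text{ for some } C\in\mathcal C .$$
Tests $T$ and estimators $\widehat C$ may be randomized. The two risks are
$$R_{\rm det}(W,\mathcal C)=\inf_T\Big\{\mathbb P^W_\emptyset(T=1)+\max_{C\in\mathcal C}\mathbb P^W_C(T=0)\Big\},$$
$$R_{\rm loc}(W,\mathcal C)=\inf_{\widehat C}\max_{C\in\mathcal C}\ \mathbb E^W_C\min\big\{1,\ |\widehat C\triangle C|/|C|\big\}.$$
The two terms in $R_{\rm det}$ are the type-1 and type-2 errors. A sequence of classes $\mathcal C_n$ is *detectable* with $W$ if $R_{\rm det}(W,\mathcal C_n)\to0$, and *localizable* if $R_{\rm loc}(W,\mathcal C_n)\to0$. For localization, we always assume that the sets in $\mathcal C_n$ have a common size $k_n\to\infty$.

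**Rankings.** Put $Q_t=(1-t)P+tQ$. For $0<s<1$, the *diluted* model is $W^s=(P,Q_s)$. In a binary model, dilution multiplies $\mu-\epsilon$ by $s$.

We write $W\succeq_{\rm det}U$ if, for every $s<1$, every sequence of classes detectable with $U^s$ is detectable with $W$. In other words, the detection threshold of $W$ is never worse than that of $U$, including its leading constant. The relation $W\succeq_{\rm loc}U$ is defined in the same way for localization.

## III. Related Work

General classes in Gaussian noise were studied in [2], and cut classes in [5], [6]. The latter paper lists non-Gaussian noise as future work, and [1] gives Bernoulli versions of their sufficient conditions. For paths, clusters and submatrices, Gaussian thresholds have been extended to exponential families one class at a time [3], [4], [7].

A second line of work shows that weak signals depend on the noise only through its Fisher information. This is known for the mutual information of rank-one matrices [8]. For general dilute priors, Kunisky [9] proves it for second moments of likelihood ratios and of their low-degree projections, and also treats quantization. Reductions between noise models are available for submatrix detection [10]. Our criteria concern the minimax risk at any signal strength, where no single number suffices.

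Our question belongs to the comparison of experiments. Blackwell's order [11] requires that one attribute can simulate the other. Its large-sample version for two simple hypotheses is described by Rényi divergences [12]. Körner and Marton [13] introduced the *less noisy* and *more capable* orders; see also [14], [15]. Our detection criterion is strictly weaker than the less noisy order. Our localization criterion is the more capable order, whose classical meaning is that a good code for one channel has a large subcode that is good for the other. Theorem 2 keeps every candidate set and allows the sets to be arbitrarily small relative to the graph.

Our tools come from the same area. Lemma 2 is the standard one-coordinate-at-a-time argument for images of a set under two channels [14]. The passage from divergences to error probabilities is usually made by the blowing-up lemma, at a cost $o(N)$ in the exponent. Liu, van Handel and Verdú [16] reduce this cost to $O(\sqrt N)$ through reverse hypercontractivity [17]. Either cost overwhelms a hidden set of size $\log N$. Lemma 3 is a variant of their smoothing method that preserves the null law and has no cost in $N$. The least favorable mixture in Lemma 4 is the growth-optimal e-value of [18]. To our knowledge, no necessary and sufficient condition for either of our rankings has appeared before.

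## IV. Methodology

### A. Divergence Profile

The *profile* and the *gap* of a model $W$ are
$$\phi_W(t)=\mathrm{KL}(Q_t\|P),\qquad \psi_W(t)=t\,\phi_W(1)-\phi_W(t),\qquad 0\le t\le1 .$$
The gap is the mutual information between a node's observation and its membership in $C$, when membership has probability $t$. The curvature
$$\phi_W''(t)=\mathbb E_P\frac{(L-1)^2}{1-t+tL}\tag{1}$$
is positive, and it is continuous on $[0,1]$ because the integrand is at most $(L-1)^2(1+1/L)$. Taylor's formula gives
$$\phi_W(t)=\int_0^t(t-v)\,\phi_W''(v)\,dv,\qquad \psi_W(t)=\int_0^1(\min\{t,v\}-tv)\,\phi_W''(v)\,dv.\tag{2}$$
At the endpoints,
$$\phi_W''(0)=\chi^2(Q\|P),\qquad \phi_W(1)=\psi_W'(0)=\mathrm{KL}(Q\|P),\qquad \psi_W'(1)=-\mathrm{KL}(P\|Q).\tag{3}$$

Lemma 1 reduces every attribute to a categorical one. Lemma 2 carries a comparison at one node to the whole graph. Both are proved in Appendix A.

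**Lemma 1 (Approximation).** *For every model $W$ and $\gamma\in(0,1)$, there are $s<1$ and a model $\widetilde W$, obtained by merging the observations of $W$ into finitely many categories, such that $\phi''_{\widetilde W^s}\ge(1-\gamma)\phi''_W$. By (2), the same inequality holds for the profiles and for the gaps.*

**Lemma 2 (Comparison).** *Let $C\sim\pi$ and, given $C$, let $\mathbf y\sim\mathbb P^W_C$ and $\mathbf z\sim\mathbb P^U_C$.*

*(a) If $\phi_W\ge\lambda\phi_U$ with $\lambda\ge1$, then $\mathrm{KL}(\mathbb P^W_\pi\|\mathbb P^W_\emptyset)\ge\lambda\,\mathrm{KL}(\mathbb P^U_\pi\|\mathbb P^U_\emptyset)$.*

*(b) If $\psi_W\ge\psi_U$, then $I(C;\mathbf y)\ge I(C;\mathbf z)$.*

### B. Ranking for Detection

A large divergence does not by itself give a powerful test, since it may come from rare events. We show that it does if it survives a slight dilution.

Let $\mathsf Sf(\mathbf y)$ be the expectation of $f$ after each coordinate of $\mathbf y$ is independently kept with probability $s$ and otherwise redrawn from $P$. When $L\le B$, put
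$$r=r(s,B)=\frac{1-s}{1+\log(1+B)} .$$

**Lemma 3 (Smoothing).** *Let $L\le B$, let $f>0$ have bounded logarithm, and let $C$ be any node set. If $\mathbb E^{W^s}_C\log f\ge m$, then*
$$\mathbb P^W_C\big(\mathsf Sf<e^{m-u}\big)\le e^{-ru}\qquad\text{for all }u\ge0 .$$

Define $D(W,\mathcal C)=\min_\pi\mathrm{KL}(\mathbb P^W_\pi\|\mathbb P^W_\emptyset)$, the minimum being over priors on $\mathcal C$. Let $\pi^*$ attain $D(W^s,\mathcal C)$. We use the *mixture statistic*
$$\widehat g=\sum_{C\in\mathcal C}\pi^*(C)\prod_{i\in C}\big(1+s^2(L(y_i)-1)\big).$$

**Lemma 4 (Mixture statistic).**

*(a) If a test under $W$ has type-1 error at most $\alpha$ and type-2 error at most $\beta$, then $D(W,\mathcal C)\ge(1-\beta)\log(1/\alpha)-\log2$.*

*(b) Let $L\le B$, $D=D(W^s,\mathcal C)$ and $\delta\in(0,1)$. Under $W$, rejecting when $\widehat g\ge e^{D}\delta^{1/r}$ gives type-1 error at most $e^{-D}\delta^{-1/r}$ and type-2 error at most $\delta$.*

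Our main result follows.

**Theorem 1.** *Let $W$ and $U$ be models, and let $\kappa=\inf_{0<t\le1}\phi_W(t)/\phi_U(t)$.*

*(a) Suppose that $\kappa>1$. For every $\lambda\in[1,\kappa)$ there is a constant $A=A(W,U,\lambda)$ such that the following holds for every $N$, every class $\mathcal C$ and every $\delta\in(0,1)$. If a test under $U$ has type-1 and type-2 errors at most $\alpha$ and $\beta$, then some test under $W$ has*
$$\text{type-1 error}\le 2^\lambda\,\delta^{-A}\,\alpha^{\lambda(1-\beta)},\qquad\text{type-2 error}\le\delta .\tag{4}$$
*In particular, every sequence of classes detectable with $U$ is detectable with $W$. If the likelihood ratio of $W$ is at most $B$ and $\phi_{W^s}\ge\lambda\phi_U$, one may take $A=1/r(s,B)$. No $\lambda>\kappa$ has property (4).*

*(b) Suppose that $\kappa<1$. Then there are cut classes $\mathcal C_n$ on connected, unweighted graphs with*
$$R_{\rm det}(U,\mathcal C_n)\to0\qquad\text{and}\qquad R_{\rm det}(W,\mathcal C_n)\to1 .$$

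**Corollary 1.** *$W\succeq_{\rm det}U$ if and only if $\phi_W\ge\phi_U$ on $[0,1]$. The relation is unchanged if only cut classes are allowed in its definition.*

Thus a profile that is higher by a factor $\kappa>1$ multiplies the exponent of the type-1 error by at least $\kappa$, asymptotically, on every problem. A profile that dips below the other at one point is, on some graphs, no better than guessing, while the other attribute succeeds.

Because $A$ is explicit, the models may vary with the graph. This covers the weak attributes considered in [1].

**Corollary 2.** *Let $W_n=(P_n,Q_n)$ satisfy $\sup|L_n-1|\to0$, put $a_n^2=\chi^2(Q_n\|P_n)$, and fix $\gamma\in(0,1)$. For every sequence of classes, detectability with $\mathsf G((1-\gamma)a_n)$ implies detectability with $W_n$, which implies detectability with $\mathsf G((1+\gamma)a_n)$.*

No relation between $a_n$ and the sizes of the sets or of the graph is required. The proofs of this subsection are in Appendices B and C. For Theorem 1(a), we turn a test into a divergence, compare the divergences, and turn the result back into a test. For (b), we hide a fraction $t$ of one clique among exponentially many cliques.

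### C. Ranking for Localization

For localization, the gap takes the place of the profile.

**Theorem 2.** *Let $W$ and $U$ be models, and let $\kappa'=\inf_{0<t<1}\psi_W(t)/\psi_U(t)$.*

*(a) If $\kappa'>1$, every sequence of classes localizable with $U$ is localizable with $W$.*

*(b) If $\kappa'<1$, there are cut classes $\mathcal C_n$ on connected, weighted graphs with $R_{\rm loc}(U,\mathcal C_n)\to0$ and $\liminf_n R_{\rm loc}(W,\mathcal C_n)>0$.*

**Corollary 3.** *$W\succeq_{\rm loc}U$ if and only if $\psi_W\ge\psi_U$ on $[0,1]$. The relation is unchanged if only cut classes are allowed in its definition.*

The proofs are in Appendix D. We pass to a net of the class, use Lemma 3 to produce a short list of candidates, and choose from the list with held-out nodes. The failure probability is small enough to cover the sets outside the net. The converse embeds an error-correcting code in a cut class.

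### D. Binary Attributes

When the first attribute is binary, the endpoint values (3) decide both rankings.

**Theorem 3.** *Let $W=(P,Q)$ be binary and let $U=(P',Q')$ be any model.*

*(a) $W\succeq_{\rm det}U$ if and only if $\mathrm{KL}(Q\|P)\ge\mathrm{KL}(Q'\|P')$ and $\chi^2(Q\|P)\ge\chi^2(Q'\|P')$.*

*(b) $W\succeq_{\rm loc}U$ if and only if $\mathrm{KL}(Q\|P)\ge\mathrm{KL}(Q'\|P')$ and $\mathrm{KL}(P\|Q)\ge\mathrm{KL}(P'\|Q')$.*

The proof is in Appendix E. For $\mathsf G(a)$, both Kullback–Leibler divergences equal $a^2/2$ and $\chi^2=e^{a^2}-1$. This gives the next result.

**Corollary 4.** *$\mathsf B(\epsilon,\mu)\succeq_{\rm det}\mathsf G(a)$ if and only if $a\le a_{\rm det}$, and $\mathsf B(\epsilon,\mu)\succeq_{\rm loc}\mathsf G(a)$ if and only if $a\le a_{\rm loc}$, where*
$$a_{\rm det}^2=\min\Big\{2\,\mathrm{KL}(\mu\|\epsilon),\ \log\Big(1+\frac{(\mu-\epsilon)^2}{\epsilon(1-\epsilon)}\Big)\Big\},\qquad a_{\rm loc}^2=2\min\{\mathrm{KL}(\mu\|\epsilon),\mathrm{KL}(\epsilon\|\mu)\}.$$

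### E. Discussion

- *One curve gives three orders.* The less noisy order amounts to $\phi_W''\ge\phi_U''$ [15, Prop. 2]. By (2), it implies both of our rankings. Section V-A shows that neither ranking implies the other.
- *The two tasks can conflict.* If $\phi_W(1)=\phi_U(1)$, then $\psi_W-\psi_U=\phi_U-\phi_W$. Among attributes with the same $\mathrm{KL}(Q\|P)$, the ranking for localization is exactly the reverse of the ranking for detection.
- *No binary model is equivalent to a Gaussian one.* By (1), $t\phi''_W(t)$ is the Stieltjes transform of the measure $(x-1)^2P(L\in dx)$, evaluated at $(1-t)/t$. Hence the profile determines the law of $L$. Any binary model and any Gaussian model therefore have different profiles, and Theorem 1(b) separates them on some graphs.
- *The boundary cases need dilution.* When $\kappa=1$ or $\kappa'=1$, we prove the comparison only up to the arbitrarily small dilution in Corollaries 1 and 3.

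## V. Applications

### A. Ranking Keywords

Consider three binary attributes. The first has the parameters of the simulated example in [1], and the other two model rare keywords.

| | $\epsilon$ | $\mu$ | $\mu-\epsilon$ | $\mathrm{KL}(\mu\Vert\epsilon)$ | $\chi^2(\mu\Vert\epsilon)$ | $\mathrm{KL}(\epsilon\Vert\mu)$ |
|---|---|---|---|---|---|---|
| $W_1$ | 0.15 | 0.35 | 0.20 | 0.122 | 0.314 | 0.101 |
| $W_2$ | 0.01 | 0.10 | 0.09 | 0.144 | 0.818 | 0.071 |
| $W_3$ | 0.01 | 0.08 | 0.07 | 0.099 | 0.495 | 0.052 |

By Theorem 3, $W_2$ outranks $W_1$ for detection, although its strength $\mu-\epsilon$ is less than half as large. For localization, these two are incomparable. In contrast, $W_1$ outranks $W_3$ for localization, yet on some graphs $W_3$ detects and $W_1$ is powerless. Since incomparable pairs exist, no single score orders binary attributes correctly on all graphs.

### B. Thresholding Sensor Readings

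The air-pollution study in [1] thresholds real-valued readings. Thresholding $\mathsf G(b)$ at level $\tau$ gives the binary model with $\epsilon=\bar\Phi(\tau)$ and $\mu=\bar\Phi(\tau-b)$, where $\bar\Phi$ is the standard normal tail. By Corollary 4, the amplitude must be raised by the factor $b/a_{\rm det}$, or $b/a_{\rm loc}$, for one bit per node to replace the raw readings on every graph.

**Corollary 5.** *As $b\to0$ with $\tau=b/2$, both factors tend to $\sqrt{\pi/2}$. As $b\to\infty$,*
$$\inf_\tau\, b/a_{\rm det}\to\sqrt2,\qquad \inf_\tau\, b/a_{\rm loc}\to2 .$$
*These limits are attained with $\tau=b-\sqrt b$ and $\tau=b/2$, respectively.*

The proof is in Appendix E. The first constant is the classical loss of the sign test, which is thus the worst case over all classes. For strong signals, the two tasks call for different thresholds.

## VI. Conclusions

We characterized when one attribute is at least as good as another at revealing a hidden node set. The height of the divergence profile decides detection, and the gap below its chord decides localization. Both criteria are sufficient for general classes and already necessary for sets of given size and small cut. They allow guarantees and impossibility results to be moved between noise models without knowing the thresholds themselves. The corresponding rankings for polynomial-time procedures, and for unknown attribute laws, remain open.

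## References

[1] S. Chen, Y. Yang, S. Zong, A. Singh and J. Kovačević, "Detecting localized categorical attributes on graphs," arXiv:1604.00657, 2016.

[2] L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi, "On combinatorial testing problems," *Ann. Statist.*, 2010.

[3] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, 2008.

[4] E. Arias-Castro, E. J. Candès and A. Durand, "Detection of an anomalous cluster in a network," *Ann. Statist.*, 2011.

[5] J. Sharpnack, A. Krishnamurthy and A. Singh, "Detecting activations over graphs using spanning tree wavelet bases," *AISTATS*, 2013.

[6] J. Sharpnack, A. Krishnamurthy and A. Singh, "Near-optimal anomaly detection in graphs using Lovász extended scan statistic," *NIPS*, 2013.

[7] C. Butucea and Yu. I. Ingster, "Detection of a sparse submatrix of a high-dimensional noisy matrix," *Bernoulli*, 2013.

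[8] F. Krzakala, J. Xu and L. Zdeborová, "Mutual information in rank-one matrix estimation," *IEEE Inf. Theory Workshop*, 2016.

[9] D. Kunisky, "Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing," arXiv:2403.07862, 2024.

[10] M. Brennan, G. Bresler and W. Huleihel, "Universality of computational lower bounds for submatrix detection," *COLT*, 2019.

[11] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[12] X. Mu, L. Pomatto, P. Strack and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, 2021.

[13] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[14] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

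[15] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," arXiv:1609.06877.

[16] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," arXiv:1812.10129.

[17] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, 2013.

[18] P. Grünwald, R. de Heide and W. Koolen, "Safe testing," *J. Roy. Statist. Soc. B*, 2024.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Take increasing finite $\sigma$-fields $\mathcal F_j$ that generate $\sigma(L)$. Let $W_j$ be the restriction of $W$ to $\mathcal F_j$. Its likelihood ratio $\mathbb E_P[L\mid\mathcal F_j]$ converges to $L$ almost surely.

The integrand in (1) is nonnegative and convex in $L$. By Jensen's inequality and Fatou's lemma, $\phi''_{W_j}(t)$ increases to $\phi''_W(t)$ for each $t$. By Dini's theorem, the convergence is uniform. For fixed $j$, we also have $\phi''_{W_j^s}(t)=s^2\phi''_{W_j}(st)\to\phi''_{W_j}(t)$ uniformly as $s\to1$. Since $\min\phi_W''>0$, the lemma follows. ∎

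*Lemma 2.* Take $\mathbf y$ and $\mathbf z$ independent given $C$, and put $t_i=\mathbb P(i\in C\mid\mathbf y_{<i},\mathbf z_{>i})$. Let $D_i$ be the divergence of the law of $(\mathbf y_{\le i},\mathbf z_{>i})$ from the product law that this vector has when $C=\emptyset$.

Apply the chain rule to $D_i$ and $D_{i-1}$, revealing coordinate $i$ last. The other coordinates contribute equally to both. Coordinate $i$ contributes $\mathbb E\phi_W(t_i)$ and $\mathbb E\phi_U(t_i)$, respectively. Summing over $i$,
$$D_N-D_0=\sum_i\mathbb E\,[\phi_W(t_i)-\phi_U(t_i)].\tag{5}$$

The chain rule and the convexity of $\phi_U$ also give
$$D_0=\sum_i\mathbb E\,\phi_U\big(\mathbb E[t_i\mid\mathbf z_{>i}]\big)\le\sum_i\mathbb E\,\phi_U(t_i).$$
Under the assumption of (a), the right side of (5) is therefore at least $(\lambda-1)D_0$. This proves (a).

For (b), note that $I(C;\mathbf y)=\phi_W(1)\,\mathbb E|C|-D_N$, that $I(C;\mathbf z)=\phi_U(1)\,\mathbb E|C|-D_0$, and that $\mathbb E|C|=\sum_i\mathbb Et_i$. By (5),
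$$I(C;\mathbf y)-I(C;\mathbf z)=\sum_i\mathbb E\,[\psi_W(t_i)-\psi_U(t_i)]\ge0 .\qquad∎$$

### B. Proofs of Lemmas 3 and 4

*Lemma 3.* By Markov's inequality, it suffices to prove
$$\big(\mathbb E^W_C(\mathsf Sf)^{-r}\big)^{-1/r}\ge\exp\big(\mathbb E^{W^s}_C\log f\big).\tag{6}$$

**A scalar inequality.** Put $\eta=1-s$. For $x>0$, let $g=sx+\eta$ and
$$F(x)=\frac{1-g^{-r}}r-s\log x+\frac\eta B(x-1-\log x).$$
We claim that $F\ge0$. We have $F(1)=0$ and
$$xF'(x)=s\,(xg^{-1-r}-1)+\frac\eta B(x-1).$$
There are three cases.

- If $x\le1$, then $g\ge x^s$ and $s(1+r)\le1$, so $g^{1+r}\ge x$. Both terms are nonpositive.
- If $1\le x\le1+B$, then $g\le x$, and both terms are nonnegative because
$$\log\frac xg\ge\eta\Big(1-\frac1x\Big)\ge\frac{\eta\log x}{1+\log x}\ge r\log g .$$
- If $x\ge1+B$, then $xg^{-1-r}\ge x^{-r}\ge1-r\log x$. As $(\log x)/(x-1)$ decreases, $r\log x\le r\log(1+B)\,(x-1)/B\le\eta(x-1)/B$. The sum is nonnegative.

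Thus $F$ is minimized at $x=1$, which proves the claim.

**One node.** Let $\nu\in\{P,Q\}$ be the law of the node, so that $\nu\le BP$. Both sides of (6) are homogeneous in $f$, so assume $\mathbb E_Pf=1$. Then $\mathsf Sf=sf+\eta$. Using $-\log v\ge1-v$, then $F\ge0$, and then $f-1-\log f\ge0$, we get
$$-\frac1r\log\mathbb E_\nu(\mathsf Sf)^{-r}\ \ge\ s\,\mathbb E_\nu\log f-\frac\eta B\,\mathbb E_\nu(f-1-\log f)\ \ge\ s\,\mathbb E_\nu\log f+\eta\,\mathbb E_P\log f .$$
This is (6) for $N=1$.

**Induction on $N$.** Let $\mathsf S_1$ smooth the first coordinate. Let $\mathsf Mf=\exp(\mathbb E\log f)$, with the expectation over coordinates $2,\dots,N$ under the diluted law.

Fix $y_1$. By the induction hypothesis, the $(-r)$-mean of $\mathsf Sf$ over the other coordinates is at least $(\mathsf M\mathsf S_1f)(y_1)$. The geometric mean is a concave functional, so this is at least $(\mathsf S_1\mathsf Mf)(y_1)$. Now take the $(-r)$-mean over $y_1$ and apply the one-node case to $\mathsf Mf$. This proves (6). ∎

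*Lemma 4.* Under any $\mathbb P^W_\pi$, the test rejects with probability $p\ge1-\beta$. By data processing, $\mathrm{KL}(\mathbb P^W_\pi\|\mathbb P^W_\emptyset)\ge p\log(1/\alpha)-\log2$. This proves (a).

For (b), let
$$f=\frac{d\mathbb P^{W^s}_{\pi^*}}{d\mathbb P^W_\emptyset}=\sum_C\pi^*(C)\prod_{i\in C}\big(1+s(L(y_i)-1)\big).$$
Then $(1-s)^N\le f\le B^N$ and $\mathsf Sf=\widehat g$. Moving $\pi^*$ toward the point mass at $C\in\mathcal C$ changes the divergence at rate $\mathbb E_C^{W^s}\log f-D$. This rate is nonnegative because $\pi^*$ is a minimizer.

Lemma 3 with $m=D$ and $u=r^{-1}\log(1/\delta)$ now bounds the type-2 error. Since $\mathbb E^W_\emptyset\widehat g=1$, Markov's inequality bounds the type-1 error. ∎

### C. Proofs of Theorem 1 and Corollaries 1 and 2

**Proof of (4).** By Lemma 1, after merging categories we may assume that $L\le B$ and $\phi_{W^s}\ge\lambda\phi_U$ for some $s<1$. These choices depend only on $W$, $U$ and $\lambda$. Lemmas 2(a) and 4(a) give
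$$D(W^s,\mathcal C)\ge\lambda D(U,\mathcal C)\ge\lambda\big[(1-\beta)\log(1/\alpha)-\log2\big].$$
Lemma 4(b) then yields (4) with $A=1/r(s,B)$. Letting $\alpha,\beta\to0$ and then $\delta\to0$ gives the statement on detectability.

**One clique.** Fix a rational $t\in(0,1)$ and let $n\to\infty$ with $k=tn$ an integer. For a model on $n$ nodes, define
$$\Lambda=\sum_{i=1}^n\log\big(1-t+tL(y_i)\big).$$
Under the null hypothesis, $\mathbb Ee^\Lambda=1$. Under any $k$-set, $\Lambda$ has mean $n\phi(t)$ and variance $O(n)$.

Let $\bar L$ be the likelihood ratio of the uniform prior on $k$-sets. Note that $e^\Lambda$ is the likelihood ratio of the prior that includes each node independently with probability $t$. That prior produces a $k$-set with probability at least $1/(n+1)$, so
$$\bar L\le(n+1)e^\Lambda.\tag{7}$$

Take any $\theta_1>\phi_W(t)$ and $0<\theta_2<\phi_U(t)$. Chebyshev's and Markov's inequalities give two facts.

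1. Under $U$, rejecting when $\Lambda\ge n\theta_2$ has type-1 error at most $e^{-n\theta_2}$ and type-2 error $o(1)$.
2. Under $W$, the variable $\bar L'=\bar L\,\mathbf 1\{\Lambda\le n\theta_1\}$ satisfies $\mathbb E_\emptyset\bar L'\to1$ and $\bar L'\le(n+1)e^{n\theta_1}$.

**Optimality of $\kappa$.** By the second fact, a test $T$ under $W$ with type-2 error at most $1/2$ satisfies
$$\tfrac12-o(1)\le\mathbb E_\emptyset[T\bar L']\le(n+1)e^{n\theta_1}\,\mathbb E_\emptyset T.$$
Applying (4) with $\delta=1/2$ to the test in the first fact therefore forces $\lambda\theta_2\le\theta_1$. Hence $\lambda\le\phi_W(t)/\phi_U(t)$ for all rational $t\in(0,1)$, and $\lambda\le\kappa$ by continuity.

**Proof of (b).** Choose a rational $t\in(0,1)$ and numbers
$$\phi_W(t)<\theta_1<\theta<\theta_2<\phi_U(t).$$
Let $G$ consist of $M=\lceil e^{n\theta}\rceil$ disjoint cliques of size $n$ and a hub adjacent to all other nodes.

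A $k$-set that avoids the hub and has $k_j$ nodes in clique $j$ has cut $k+kn-\sum_jk_j^2$. A $k$-set that contains the hub has cut at least $Mn-k$. Put $\rho=k+kn-k^2$. For large $n$, the class $\mathcal C(G,k,\rho)$ consists exactly of the $k$-subsets of single cliques.

Under $U$, reject if $\Lambda\ge n\theta_2$ in some clique. The risk is at most $Me^{-n\theta_2}+o(1)\to0$.

Under $W$, the uniform prior has likelihood ratio $M^{-1}\sum_j\bar L_j$, with terms independent under the null hypothesis. The truncated average $M^{-1}\sum_j\bar L'_j$ has mean $1-o(1)$ and variance at most $(n+1)e^{n\theta_1}/M\to0$. The remainder is nonnegative with mean $o(1)$. The likelihood ratio therefore tends to $1$ in $L^1$, and $R_{\rm det}(W,\mathcal C_n)\to1$. ∎

*Corollary 1.* By convexity, $\phi_{U^s}(t)=\phi_U(st)\le s\phi_U(t)$. If $\phi_W\ge\phi_U$, Theorem 1(a) thus applies to $W$ and $U^s$ for every $s<1$. If instead $\phi_W(t)<\phi_U(t)$ for some $t$, then $\phi_W(t)<\phi_{U^s}(t)$ for some $s<1$, and Theorem 1(b) applies. ∎

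*Corollary 2.* We use (4) with $\lambda=1$, $B=2$ and a fixed $s$, so that $A$ does not depend on $n$. By (1), $\phi''_{W_n}=(1+o(1))a_n^2$ uniformly on $[0,1]$.

The curvature of $\mathsf G(a)$ is convex in $t$ and equals $e^{a^2}-1$ at both ends, so it is at most $e^{a^2}-1$. Any $s\in(1-\gamma,1)$ then gives $\phi_{W_n^s}\ge\phi_{\mathsf G((1-\gamma)a_n)}$ for large $n$. This proves the first implication.

For the second, let $Z$ be standard normal. Fix a finite partition of the line into intervals with $J=\mathbb E\big[(\mathbb E[Z\mid\text{interval}])^2\big]>1/(1+\gamma)$. As $a\to0$, the model $\mathsf G(a)$ merged along this partition has likelihood ratio tending to $1$ uniformly, and curvature $(J+o(1))a^2$. Take $a=(1+\gamma)a_n$ and $s^2=1/(1+\gamma)$. The diluted merged model then has larger curvature than $W_n$ for large $n$, and (4) applies. ∎

### D. Proofs of Theorem 2 and Corollary 3

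**Proof of (a).** By Lemma 1, we may assume that $W$ has finitely many categories, that $1/B\le L\le B$, and that $\psi_{W^{s^2}}\ge\psi_U$ for some $s<1$. Put
$$r=r(s,B),\qquad p=(1-s)/B,\qquad h=1-\mathbb E_P\sqrt L>0 .$$
Fix $\gamma\in(0,1/2)$, and let $\mathcal C$ be a class of $k$-sets with $R_{\rm loc}(U,\mathcal C)<\gamma^2$.

*Step 1: a net with small conditional entropy.* Under $U$, some estimator is within distance $\gamma k$ of the true set with probability at least $1-\gamma$. Let $\mathcal N\subseteq\mathcal C$ be maximal with pairwise distances greater than $2\gamma k$. Rounding the estimator to $\mathcal N$ identifies each member of $\mathcal N$ with error probability at most $\gamma$.

We have $I(C;\mathbf z)\le k\phi_U(1)$. Fano's inequality for the uniform prior thus gives $\log|\mathcal N|\le2k\phi_U(1)+2\log2$. For an arbitrary prior on $\mathcal N$, it then gives
$$H(C\mid\mathbf z)\le\log2+\gamma\log|\mathcal N|\le 2\gamma k\phi_U(1)+2\log2 .$$
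By Lemma 2(b), the same bound holds for observations from $W^{s^2}$. Put $m=2\gamma k\phi_U(1)+3\log2$.

*Step 2: one decoder for all priors.* Consider the compact convex set of kernels $q(c\mid\mathbf y)$ on $\mathcal N$ with $q\ge1/(2|\mathcal N|)$. For each prior, the average of the posterior and the uniform law has expected logarithmic loss at most $m$ under $W^{s^2}$. This loss is continuous and convex in $q$ and linear in the prior. By the minimax theorem, a single $q$ satisfies
$$\mathbb E^{W^{s^2}}_c\log q(c\mid\mathbf y)\ge-m\qquad\text{for all }c\in\mathcal N .$$

*Step 3: a short list.* Suppose that $\mathbf y\sim\mathbb P^W_c$ with $c\in\mathcal N$. Put each node in a held-out set $\mathcal H$ independently with probability $1-s$. Form $\mathbf y'$ by redrawing the held-out observations from $P$. Then $\mathbf y'\sim\mathbb P^{W^s}_c$.

Let $u=\sqrt\gamma\,k$, and list all $c'\in\mathcal N$ with $[\mathsf Sq(c'\mid\cdot)](\mathbf y')\ge e^{-m-u}$. These values sum to one over $\mathcal N$, so the list has at most $e^{m+u}$ members. Apply Lemma 3 to the model $W^s$, whose dilution is $W^{s^2}$. It shows that the list misses $c$ with probability at most $e^{-ru}$.

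*Step 4: selection.* Let $\widehat C$ be a member $c'$ of the list that maximizes the score $\prod_{i\in\mathcal H\cap c'}L(y_i)$. If the list is empty, output any set.

Given $\mathbf y'$, the nodes remain independent. Each is held out with conditional probability at least $p$, and a held-out $y_i$ keeps its original law. Since $\mathbb E_PL^{1/2}=\mathbb E_QL^{-1/2}=1-h$, the square root of the ratio of the scores of $c'$ and $c$ has conditional mean at most $(1-ph)^{|c\triangle c'|}$. By Markov's inequality, this also bounds the probability that $c'$ scores at least as high as $c$.

With $d=(m+2u)/(ph)$, a union bound over the list gives
$$\mathbb P^W_c\big(|\widehat C\triangle c|>d\big)\le e^{-ru}+e^{m+u-phd}\le2e^{-ru}.$$

*Step 5: sets outside the net.* Every $C\in\mathcal C$ is within distance $2\gamma k$ of some $c\in\mathcal N$, and then $\mathbb P^W_C\le B^{2\gamma k}\,\mathbb P^W_c$. Hence
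$$R_{\rm loc}(W,\mathcal C)\le2\gamma+\frac dk+2\exp\big(k(2\gamma\log B-r\sqrt\gamma)\big).$$
For small fixed $\gamma$, the right side tends to $2\gamma+2(\gamma\phi_U(1)+\sqrt\gamma)/(ph)$ as $k\to\infty$. Letting $\gamma\to0$ proves (a).

**Proof of (b).** Choose a rational $t\in(0,1)$ and numbers $\psi_W(t)<\theta<\theta'<\psi_U(t)$. Let $H_b$ be the binary entropy. Since $\psi_U(t)\le H_b(t)$, there is $\xi\in(0,1/2)$ with $H_b(\xi)<H_b(t)-\theta$. Put $k=tn$ and $M=\lceil e^{n\theta}\rceil$.

*The code.* We use Shannon's random coding argument. Draw $2M$ independent uniform $k$-subsets of $\{1,\dots,n\}$. Write $U=(P',Q')$, and let $\imath(c,\mathbf z)$ be the logarithm of the density of $\mathbb P^U_c$ with respect to $(Q'_t)^{\otimes n}$. Decode to the unique codeword with $\imath\ge n\theta'$, if there is one.

For the true codeword, $\imath$ has mean $n\psi_U(t)$ and variance $O(n)$. By (7) and Markov's inequality, each other codeword passes with probability at most $(n+1)e^{-n\theta'}$. Each other codeword lies within distance $\xi n$ of the true one with probability at most $(n+1)e^{n(H_b(\xi)-H_b(t))}$. Both bounds are $o(1/M)$.

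Charge each codeword its error probability, plus one if it has a neighbor within distance $\xi n$. Some draw has average charge $o(1)$, and we keep the $M$ codewords with the smallest charges. They have pairwise distances greater than $\xi n$ and maximal error probability $o(1)$ under $U$.

*The graph.* Take the $n$ code nodes, one selector node $v_c$ for each codeword $c$, and a hub. Put $K=k+1$. Two selectors are not adjacent. Every other pair of non-hub nodes has weight $K^2$, increased to $K^2+1$ for the pairs $\{v_c,i\}$ with $i\in c$. Join each non-hub node to the hub so that all non-hub nodes have the same weighted degree $\Delta$. Choose $\Delta$ so large that each hub edge has weight at least $\Delta/2$.

Let $S$ be a $K$-set that avoids the hub and contains $j$ selectors and $e(S)$ increased pairs. Its cut is
$$K\Delta-2K^2\Big[\binom K2-\binom j2\Big]-2e(S).$$
Put $\rho=K\Delta-2K^2\binom K2-2k$. Since $e(S)\le j(K-j)<K^2$, the cut is at most $\rho$ exactly when $j=1$ and $e(S)=k$. A $K$-set that contains the hub has cut at least $(N-K)\Delta/2>\rho$ for large $n$. So $\mathcal C(G,K,\rho)$ consists exactly of the sets $c\cup\{v_c\}$.

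*The risks.* Under $U$, decoding from the code nodes recovers the set with probability tending to one.

Under $W$, let $c$ be uniform. By the concavity of $\psi_W$, the code nodes carry information at most $n\psi_W(t)$ about $c$. The selectors carry at most $\phi_W(1)$, and the two groups are independent given $c$. By Fano's inequality, every decoder errs with probability at least $1-\psi_W(t)/\theta-o(1)$. An estimate within distance $\xi n/2$ of the true set identifies $c$, and $K\le n$. Hence
$$\liminf_nR_{\rm loc}(W,\mathcal C_n)\ge\frac\xi2\Big(1-\frac{\psi_W(t)}\theta\Big)>0 .\qquad∎$$

*Corollary 3.* Mutual information is convex in the channel, so $\psi_{U^s}\le s\psi_U$. Also, $\psi_{U^s}(t)\to\psi_U(t)$ as $s\to1$. The argument for Corollary 1 now applies, with Theorem 2 in place of Theorem 1. ∎

### E. Proofs of Theorem 3 and Corollary 5

*Theorem 3.* By Corollaries 1 and 3, we must compare the profiles and the gaps. Necessity follows from (3).

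For sufficiency, fix any model and $t\in(0,1)$. For bounded $g$, the difference $\mathbb E_Qg-\mathbb E_Pg$ is the covariance under $Q_t$ of $g$ and $(L-1)/(1-t+tL)$. The latter function is bounded and has variance $\phi''(t)$. The Cauchy–Schwarz inequality and its equality case give
$$\frac1{\phi''(t)}=\min_g\mathrm{Var}_{Q_t}g=t(1-t)+\min_g\big\{(1-t)\mathrm{Var}_Pg+t\,\mathrm{Var}_Qg\big\},$$
where $g$ ranges over bounded functions with $\mathbb E_Qg-\mathbb E_Pg=1$.

The last minimum is concave in $t$. For a binary model it is affine, because $g$ is unique up to an additive constant. Hence $1/\phi_U''-1/\phi_W''$ is concave, and
$$\mathcal I=\{t\in[0,1]:\ \phi_W''(t)\ge\phi_U''(t)\}$$
is a closed interval or is empty.

(a) Let $F=\phi_W-\phi_U$, so that $F(0)=F'(0)=0$. The assumptions say that $0\in\mathcal I$ and $F(1)\ge0$. On $\mathcal I=[0,t_0]$, the function $F$ is convex and therefore nonnegative. On $[t_0,1]$, it is concave with nonnegative endpoint values. Thus $F\ge0$.

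(b) Let $F=\psi_W-\psi_U$, so that $F(0)=F(1)=0$. The assumptions say that $F'(0)\ge0\ge F'(1)$. Each component of $[0,1]\setminus\mathcal I$ contains $0$ or $1$. On such a component $F$ is convex, so it lies above its tangent at that endpoint and is nonnegative. On $\mathcal I$, it is concave with nonnegative endpoint values. Thus $F\ge0$. ∎

*Corollary 5.* As $b\to0$ with $\tau=b/2$, we have $\epsilon\to1/2$ and $\mu-\epsilon\sim b/\sqrt{2\pi}$. Both $a_{\rm det}^2$ and $a_{\rm loc}^2$ are then asymptotic to $4(\mu-\epsilon)^2\sim2b^2/\pi$.

Now let $b\to\infty$. We use $-\log\bar\Phi(x)\sim x^2/2$ as $x\to\infty$, together with the bounds
$$1+\chi^2(\mu\|\epsilon)\le\frac1\epsilon,\qquad\mathrm{KL}(\mu\|\epsilon)\le\mu\log\frac1\epsilon,\qquad\mathrm{KL}(\epsilon\|\mu)\le\log\frac1{1-\mu}.$$

For detection, if $\tau\le b+\sqrt b$, the first bound gives $a^2_{\rm det}\le(1+o(1))b^2/2$. If $\tau=b+x$ with $x\ge\sqrt b$, the second gives $a_{\rm det}^2\le2e^{-x^2/2}(b+x)^2$, which tends to zero uniformly in such $x$. At $\tau=b-\sqrt b$ we have $\mu\to1$, and both $\mathrm{KL}(\mu\|\epsilon)$ and $\log(1+\chi^2(\mu\|\epsilon))$ are asymptotic to $b^2/2$. Thus $\sup_\tau a_{\rm det}^2\sim b^2/2$.

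For localization, every $\tau$ has $\max\{\epsilon,1-\mu\}\ge\bar\Phi(b/2)$. The last two bounds then give $a_{\rm loc}^2\le-2\log\bar\Phi(b/2)\sim b^2/4$. At $\tau=b/2$, both divergences are asymptotic to $b^2/8$. Thus $\sup_\tau a_{\rm loc}^2\sim b^2/4$. ∎
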